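\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\Ent}{\mathsf H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic Bregman Primal-Dual Splitting\\ without a Noise-Dominated Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With constant step sizes and persistent gradient errors, the stochastic Bregman primal-dual algorithm of Silveti-Falls, Molinari and Fadili is only known to approach a noise-dominated region. We ask whether this region is a necessary price for constant steps, and show that it is not. For Lipschitz convex-concave problems with bilinear coupling on finite-dimensional compact convex sets, we analyze a variant of the algorithm that never contracts volume. Under unbiased nondegenerate errors and from a random start, its expected ergodic Lagrangian gap is $O(\sqrt{\log k/k})$. The same rate holds almost surely under a moment condition. It is optimal up to the logarithm, and it holds for all continuous convex entropies and all step sizes, including infinite ones. The proof reverses time, which turns the terms defining the radius of the region into martingale increments. In particular, if payoffs are observed with Gaussian noise, fictitious play and multiplicative weights with any constant learning rate solve every matrix game at this rate, although noiseless fictitious play can be polynomially slower.
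\end{abstract}

\noindent\textbf{Key words.} Bregman divergence; primal-dual splitting; constant step size; persistent noise; time reversal; fictitious play.

\smallskip
\noindent\textbf{AMS subject classifications.} 65K10, 90C15, 90C47, 91A26.

\section{Introduction}

\subsection{Problem Statement and Algorithm}

Let $\X_p$ and $\X_d$ be Euclidean spaces, and let $d\ge1$ be the dimension of $\X=\X_p\times\X_d$. We consider the saddle point problem
\begin{equation}\label{prob}
\min_{x\in\C_p}\max_{\mu\in\C_d}\ \LL(x,\mu),\qquad \LL(x,\mu)=f(x)+\ip{Tx}{\mu}-h^*(\mu),
\end{equation}
under the following hypotheses, referred to together as \textbf{(H)}.
\begin{itemize}
\item[\textbf{(H$_1$)}] $\C_p$ and $\C_d$ are compact and convex with nonempty interior, and $T:\X_p\to\X_d$ is linear.
\item[\textbf{(H$_2$)}] $f:\C_p\to\R$ and $h^*:\C_d\to\R$ are convex, with bounded Borel subgradient selections $f'$ and $h^{*\prime}$.
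\item[\textbf{(H$_3$)}] The entropies $\phi_p:\C_p\to\R$ and $\phi_d:\C_d\to\R$ are convex and continuous, and the step sizes $\lambda,\nu$ belong to $]0,+\infty]$.
\end{itemize}
Sets with empty interior, such as the simplex, are covered by working in their affine hulls. No smoothness is assumed, so Lipschitz composite terms can be included in $f$ and $h^*$. We fix Borel selections
\[
Q_p(u)\in\operatorname*{argmax}_{x\in\C_p}\Big\{\ip ux-\frac{\phi_p(x)}{\lambda}\Big\},\qquad
Q_d(v)\in\operatorname*{argmax}_{\mu\in\C_d}\Big\{\ip v\mu-\frac{\phi_d(\mu)}{\nu}\Big\}.
\]

Silveti-Falls, Molinari and Fadili \cite{SMF} introduced Stochastic Bregman Primal-Dual Splitting (SBPD), which extends the method of \cite{CP}. Suppose the data are differentiable, the steps are finite, and the entropies are Legendre with domains $\C_p$ and $\C_d$. In the mirror variables $u_k=\nabla\phi_p(x_k)/\lambda$ and $v_k=\nabla\phi_d(\mu_k)/\nu$, SBPD for \eqref{prob} then reads
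\begin{equation}\label{sbpd}
\begin{aligned}
u_{k+1}&=u_k-\nabla f(x_k)-\delta^p_k-T^*\mu_k, & x_{k+1}&=Q_p(u_{k+1}),\\
v_{k+1}&=v_k-\nabla h^*(\mu_k)-\delta^d_k+T(2x_{k+1}-x_k),\quad & \mu_{k+1}&=Q_d(v_{k+1}),
\end{aligned}
\end{equation}
where $\Delta_k=(\delta_k^p,\delta_k^d)$ is an unbiased error. Write $w_k=(x_k,\mu_k)$. Under relative smoothness and a condition tying the steps to $T$, it is proved in \cite[Section 4.1]{SMF} that the ergodic iterates satisfy, for each feasible $w=(x,\mu)$,
\begin{equation}\label{floor}
\E\big[\LL(\bar x_k,\mu)-\LL(x,\bar\mu_k)\big]\le O\Big(\frac1k\Big)+\frac1k\sum_{i<k}\E\ip{\Delta_i}{w-w_{i+1}}.
\end{equation}
The summands are nonnegative, and their average is interpreted there as the radius of a \emph{noise-dominated region}. Exact convergence is obtained by assuming that the errors are summable in a suitable sense. We ask:
\begin{quote}
\emph{If neither the steps nor the errors tend to zero, must this radius stay positive? If not, how fast can the gap decrease?}
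\end{quote}
We answer both questions with the following variant of \eqref{sbpd}.

\begin{algorithm}\label{alg}
Choose $\theta\in[-1,0]$, $y_1=(u_1,v_1)\in\X$ and $\bar w_1=(\bar x_1,\bar\mu_1)\in\C_p\times\C_d$. Set $x_1=Q_p(u_1)$ and $\mu_1=Q_d(v_1)$. For $k=1,2,\dots$,
\begin{align*}
u_{k+1}&=u_k-f'(\bar x_k)-\delta^p_k-T^*\mu_k, & x_{k+1}&=Q_p(u_{k+1}),\\
v_{k+1}&=v_k-h^{*\prime}(\bar\mu_k)-\delta^d_k+T\big(x_{k+1}+\theta(x_{k+1}-x_k)\big), & \mu_{k+1}&=Q_d(v_{k+1}),\\
\bar w_{k+1}&=(k\bar w_k+w_{k+1})/(k+1).
\end{align*}
\end{algorithm}

There are three changes from SBPD. The extrapolation $\theta=1$ is dropped: $\theta=0$ gives alternating updates and $\theta=-1$ simultaneous ones. Subgradients are taken at the ergodic iterates, as in \cite{NS,Cut}. Finally, the mirror variables are kept even for non-Legendre entropies, as in dual averaging \cite{Nes}. For bilinear problems with Legendre entropies, only the first change affects the recursion.

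\subsection{Contribution and Prior Work}

We show that, for Algorithm~\ref{alg}, the squares of the first $k$ summands in \eqref{floor} add up to $O(\log k)$, so the radius tends to zero (Proposition~\ref{prop:radius}). If the errors excite every direction, they also take over the role of the step size condition. The gap is then $O(\sqrt{\log k/k})$ for all entropies and all steps (Theorem~\ref{thm:main}). For bilinear problems with an interior saddle point and i.i.d.\ errors with bounded densities, the expected gap is $O(1/\sqrt k)$ (Theorem~\ref{thm:bil}).

The rate $O(1/\sqrt k)$ is classical for strongly convex entropies and steps that shrink with the iteration count or the horizon \cite{NJLS,Zhao}. With constant steps, averaged stochastic gradient iterates are in general biased \cite{DDB}. The closest exceptions we know are composite least squares, where Flammarion and Bach \cite{FB} proved that constant-step dual averaging converges exactly, and unconstrained bilinear problems \cite{Li}. Both rely on linear gradients and small steps. For constrained zero-sum games, time averages of perturbed learning dynamics can be studied by comparison with best response dynamics \cite{BHS,HS,BM}. That comparison gives convergence but no rate.

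For matrix games with infinite steps, Algorithm~\ref{alg} is fictitious play with noisy payoffs. Without noise, the argument of Robinson and Shapiro \cite{Rob,Sha} gives the rate $O(k^{-1/(m+n-2)})$ for $m\times n$ games. Karlin \cite{Kar} conjectured $O(1/\sqrt k)$. This was refuted by Daskalakis and Pan \cite{DP} under adversarial tie-breaking, and by Wang \cite{Wang} with an $\Omega(k^{-1/3})$ example that does not rely on tie-breaking. The rate $O(1/\sqrt k)$ is known for fictitious play, or for gradient descent with large constant steps, in special families: $2\times2$, diagonal and rock-paper-scissors games \cite{BP,ALW,LPSW}. To our knowledge, no rate with a dimension-free exponent was known for these dynamics in general games under persistent noise.

Devroye, Lugosi and Neu \cite{DLN} showed that perturbing cumulative losses by a random walk gives small regret and few switches, provided the losses are fixed in advance. Here each player reacts to the perturbation of the other, and this dependence is the main difficulty. We handle it by combining two known ideas. The first is that alternating updates preserve volume \cite{BGP} and simultaneous ones expand it \cite{ChP}, which has been used to prove recurrence and chaos. The second comes from diffusion theory: Nash's bound on displacement by entropy growth \cite{Nash}, and the forward-backward martingale method of Lyons and Zheng \cite{LZ}.

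Unlike \cite{SMF}, we work in finite dimension, and our constants grow with $d$. They are worse than those of methods with tuned vanishing steps. For \eqref{sbpd} itself we prove exact convergence on quadratic problems, but we obtain no rate.

\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes notation and recalls standard facts. Section~\ref{sec:est} states the assumptions on the errors and proves the estimations behind the analysis. Section~\ref{sec:conv} contains the convergence results, followed by two examples in which SBPD does have a noise-dominated region. Section~\ref{sec:app} gives applications.

\section{Notations and preliminary facts}\label{sec:prelim}

\subsection{Basic notation}

Euclidean norms are written $|\cdot|$. For $w=(x,\mu)$ and $y=(u,v)$ we set
\begin{gather*}
\C=\C_p\times\C_d,\qquad F(w)=f(x)+h^*(\mu),\qquad F'(w)=(f'(x),h^{*\prime}(\mu)),\\
Jw=(T^*\mu,-Tx),\qquad Q(y)=(Q_p(u),Q_d(v)),\qquad y_k=(u_k,v_k).
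\end{gather*}
The selections $f'$ and $h^{*\prime}$ are extended by zero outside their domains. Note that $\ip{Jw}{w}=0$. The Lagrangian gap of $w\in\C$ is
\[
\G(w)=\max_{(x',\mu')\in\C}\big\{\LL(x,\mu')-\LL(x',\mu)\big\}=\max_{z\in\C}\G(w,z),\qquad \G(w,z)=F(w)-F(z)-\ip{Jw}{z}.
\]
It is continuous and nonnegative, and it vanishes exactly at saddle points. We use the constants
\[
R=\max_{w\in\C}|w|,\qquad L=\sup_{w\in\C}|F'(w)|+\|T\|R.
\]

\subsection{Entropy notation}

Let $\phi(w)=\phi_p(x)/\lambda+\phi_d(\mu)/\nu$ and $\omega=\max_\C\phi-\min_\C\phi$. The function
\[
\Phi(y)=\max_{w\in\C}\{\ip yw-\phi(w)\}=\Phi_p(u)+\Phi_d(v)
\]
is finite and convex. We have $Q_p(u)\in\partial\Phi_p(u)$, $Q_d(v)\in\partial\Phi_d(v)$ and $|Q|\le R$.

\subsection{Probabilistic notation and preliminaries}

If $Y$ is a square integrable vector of $\R^N$ with a bounded density $p$, then $\log p(Y)$ is integrable. We write $\Ent(Y)=-\E\log p(Y)$ for the differential entropy.

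\begin{lemma}[see \cite{CT}]\label{lem:ent}
Let $Y$ and $Y'$ be independent vectors of this kind.
\begin{itemize}
\item[(i)] $\Ent(Y)\le-\E\log q(Y)$ for every Borel $q\ge0$ with $\int q\le1$.
\item[(ii)] $-\log\|p\|_\infty\le\Ent(Y)\le\frac N2\log(2\pi e\,\E|Y|^2/N)$, and $\Ent(Y)\le N\log\E|Y|+c_N$ with $c_N$ depending only on $N$.
\item[(iii)] $e^{2\Ent(Y+Y')/N}\ge e^{2\Ent(Y)/N}+e^{2\Ent(Y')/N}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:elem}
\begin{itemize}
\item[(i)] If $Z$ is square integrable and $\E Z\le0$, then $\E\exp(Z-\frac12Z^2-\frac12\E Z^2)\le1$.
\item[(ii)] If $Z_1,\dots,Z_N$ are i.i.d.\ and centered, then $\E(Z_1+\dots+Z_N)_+\ge\frac16\sqrt N\,\E|Z_1|$.
\end{itemize}
\end{lemma}

\begin{proof}
Claim (i), for which see \cite{BT}, follows from $e^{z-z^2/2}\le1+z+z^2/2$. For (ii), take independent random signs $\varepsilon_i$. Centering, symmetrization and Khintchine's inequality with constant $1/\sqrt2$ \cite{Sza} give
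\[
\E\Big(\sum Z_i\Big)_+=\frac12\E\Big|\sum Z_i\Big|\ge\frac14\E\Big|\sum\varepsilon_iZ_i\Big|\ge\frac1{4\sqrt2}\E\Big(\sum Z_i^2\Big)^{1/2}\ge\frac{\sqrt N}{4\sqrt2}\E|Z_1|.\qedhere
\]
\end{proof}

We also use the strong law for martingales: if the increments are bounded in $L^r$ for some $r>1$, the martingale is $o(k)$ almost surely \cite[Theorem 2.18]{HH}.

\section{Main assumptions and estimations}\label{sec:est}

\subsection{Main assumptions}

The errors are drawn in the order $\delta_1^p,\delta_1^d,\delta_2^p,\dots$
\begin{itemize}
\item[\textbf{(A$_1$)}] Given the initial state and all earlier errors, the law of $\delta_k^p$ is a Borel function of $(k,\bar w_k,\mu_k)$, and the law of $\delta_k^d$ is a Borel function of $(k,\bar w_k,x_{k+1})$. If $\theta<0$, the first law does not depend on $\mu_k$.
\item[\textbf{(A$_2$)}] Each of these laws $\pi$ is centered and satisfies $\int|\delta|^2\,\pi(\mathrm d\delta)\le\sigma^2$, for a fixed $\sigma>0$.
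\item[\textbf{(A$_3$)}] The initial state $(y_1,\bar w_1)$ is square integrable and has a density on $\X\times\X$ bounded by $\varrho^{-2d}$, for some $\varrho>0$.
\item[\textbf{(A$_4$)}] For some $\kappa\in\,]0,\sigma]$, each of these laws satisfies $\int|\ip e\delta|\,\pi(\mathrm d\delta)\ge\kappa|e|$ for all $e$ in the corresponding space $\X_p$ or $\X_d$.
\end{itemize}

\begin{remark}\label{rem:ass}
Assumption \textbf{(A$_1$)} allows any stochastic subgradient oracle whose law depends on the query point, such as a mini-batch. For $\theta=0$ it also allows $T$ to be replaced by a fresh random estimate at each use. Assumption \textbf{(A$_4$)} can always be enforced by adding an independent Gaussian vector to each error. Assumption \textbf{(A$_3$)} asks for a single random draw at the start, and it is dropped in Theorem~\ref{thm:bil}.
\end{remark}

The bounds will involve
\[
K=\frac{145(L+3\sigma)}{\kappa^2},\qquad B=R(1+3LK),\qquad c_0=\frac3\varrho\Big(\big(\E|(y_1,\bar w_1)|^2\big)^{1/2}+2L+2\sigma+R\Big).
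\]

\subsection{Main estimations}

We first bound the gap by the noise terms of \eqref{floor} and the length of the path $(w_i)$.

\begin{lemma}\label{lem:gap}
Under \textbf{(H)}, the iterates of Algorithm~\ref{alg} satisfy, for every $k\ge1$,
\[
k\,\G(\bar w_k)\le\omega+2R|y_1|+4LR+R\Big|\sum_{i=1}^k\Delta_i\Big|+\sum_{i=1}^k\Big(3L|w_{i+1}-w_i|-\ip{\Delta_i}{w_{i+1}}\Big).
\]
\end{lemma}

\begin{proof}
Fix $z\in\C$ and let $a_i=F'(\bar w_i)+Jw_i$, so that $|a_i|\le L$. For $i\ge2$ we have $i\bar w_i-(i-1)\bar w_{i-1}=w_i$, and the subgradient inequality at $\bar w_i$ gives
\[
iF(\bar w_i)-(i-1)F(\bar w_{i-1})-F(z)\le\ip{F'(\bar w_i)}{w_i-z}.
\]
Since $\ip{Jw_i}{w_i}=0$, it follows that $i\G(\bar w_i,z)-(i-1)\G(\bar w_{i-1},z)\le\ip{a_i}{w_i-z}$. Both $\G(\bar w_1,z)$ and $-\ip{a_1}{w_1-z}$ are at most $2LR$. Hence
\[
k\,\G(\bar w_k,z)\le4LR+\sum_{i=1}^k\ip{a_i}{w_i-z}.
\]
The algorithm gives $a_i=y_i-y_{i+1}-\Delta_i+e_i$, where $e_i=(0,(1+\theta)T(x_{i+1}-x_i))$. Therefore
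\[
\ip{a_i}{w_i-z}=\ip{a_i}{w_i-w_{i+1}}+\ip{e_i}{w_{i+1}-z}+\ip{y_i-y_{i+1}}{w_{i+1}-z}-\ip{\Delta_i}{w_{i+1}-z}.
\]
The first two terms add up to at most $3L|w_{i+1}-w_i|$. Because $w_{i+1}\in\partial\Phi(y_{i+1})$, the sum over $i$ of the third terms is at most
\[
\big[\Phi(y_1)-\ip{y_1}z\big]-\big[\Phi(y_{k+1})-\ip{y_{k+1}}z\big]\le\ip{y_1}{w_1-z}-\phi(w_1)+\phi(z)\le2R|y_1|+\omega.
\]
Maximizing over $z$ finishes the proof.
\end{proof}

We now write the algorithm as a Markov chain on the phase space $\X\times\X$, with points $Y=(u,v,s)$ and $s=(s^p,s^d)$. Iteration $i$ is split into the half-steps $j=2i-1$ and $j=2i$. Define
\begin{align*}
A_{2i-1}(u,v,s)&=\big(u-f'(\hat s^p/i)-T^*Q_d(v),\ v-\theta TQ_p(u),\ \hat s\big),\\
A_{2i}(u,v,s)&=\big(u,\ v-h^{*\prime}(s^d/i)+(1+\theta)TQ_p(u),\ s\big),
\end{align*}
where $\hat s=s+Q(u,v)$ if $i\ge2$ and $\hat s=s$ if $i=1$. The \emph{active block} of half-step $j$ is $u$ for odd $j$ and $v$ for even $j$. Put $\xi_{2i-1}=-\delta_i^p$ and $\xi_{2i}=-\delta_i^d$, viewed as vectors in the active block, and let
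\[
Y_0=(y_1,\bar w_1),\qquad Y_j=A_j(Y_{j-1})+\xi_j.
\]
Then $Y_{2i-1}=(u_{i+1},v_i-\theta Tx_i,i\bar w_i)$ and $Y_{2i}=(u_{i+1},v_{i+1},i\bar w_i)$.

Let $\F_j$ be generated by $Y_0,\xi_1,\dots,\xi_j$. By \textbf{(A$_1$)}, the law of $\xi_j$ given $\F_{j-1}$ has the form $\pi_j(\cdot\mid A_j(Y_{j-1}))$, where
\begin{equation}\label{passive}
\pi_j(\cdot\mid Y)\ \text{ does not depend on the active block of }Y.
\end{equation}
To define $\pi_j$ on the whole phase space, we replace $s/i$ by its projection on $\C$.

\begin{lemma}\label{lem:vol}
Under \textbf{(H)}, $\int q(A_j(Y))\,\mathrm dY\le\int q(Y)\,\mathrm dY$ for every $j$ and every Borel $q\ge0$.
\end{lemma}

\begin{proof}
The property is stable under composition. By Fubini's theorem it holds, with equality, for any \emph{shear}, that is, a map which adds to one block a Borel function of the others. It remains to treat
\[
M(u,v)=\big(u-T^*Q_d(v),\ v+tTQ_p(u)\big),\qquad t=-\theta\ge0.
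\]
Mollify $\Phi_p$ and $\Phi_d$ at scale $\varepsilon$ and add $\varepsilon|\cdot|^2$. Let $Q_p^\varepsilon$ and $Q_d^\varepsilon$ be the gradients of the resulting functions, and let $M^\varepsilon$ be the corresponding smooth map.

Suppose two points have the same image under $M^\varepsilon$. Let $a,b,\alpha,\beta$ be the differences of $u,v,Q_p^\varepsilon(u),Q_d^\varepsilon(v)$ between these points. Then $a=T^*\beta$ and $b=-tT\alpha$, so $t\ip a\alpha+\ip b\beta=0$. Strict monotonicity gives $b=0$, hence $\beta=0$ and $a=0$. Thus $M^\varepsilon$ is injective.

Its Jacobian determinant is $\det(I+tTH_pT^*H_d)$, where $H_p$ and $H_d$ are the Hessians. This is at least $1$, because a product of two positive semidefinite matrices has nonnegative eigenvalues. By change of variables, $M^\varepsilon$ has the stated property.

As $\varepsilon\to0$, $M^\varepsilon\to M$ wherever $\Phi$ is differentiable, hence almost everywhere. Fatou's lemma gives $\operatorname{vol}M^{-1}(O)\le\operatorname{vol}O$ for open sets $O$. Outer regularity extends this to Borel sets, and the claim follows.
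\end{proof}

The next lemma is the central one. Although $Y_j$ is computed from $\xi_j$, it lets us integrate $\xi_j$ as if it had been drawn \emph{after} $Y_j$. The price is a single ratio of densities for the whole trajectory.

\begin{lemma}[Time reversal]\label{lem:rev}
Assume \textbf{(H)}, \textbf{(A$_1$)} and \textbf{(A$_3$)}. Then every $Y_n$ has a density $p_n\le\varrho^{-2d}$. Let $\psi_j\ge0$ be Borel functions such that $\int\psi_j(\xi,Y)\,\pi_j(\mathrm d\xi\mid Y)\le1$ for all $Y$. Then, for $0\le m<n$ and every Borel $q\ge0$,
\begin{equation}\label{rev}
\E\Big[\frac{q(Y_n)}{p_m(Y_m)}\prod_{j=m+1}^n\psi_j(\xi_j,Y_j)\Big]\le\int q.
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
\mathcal P_jq(Y)=\int q(A_j(Y)+\xi)\,\psi_j(\xi,A_j(Y)+\xi)\,\pi_j(\mathrm d\xi\mid A_j(Y)).
\]
We apply Lemma~\ref{lem:vol}, and then translate the active block by $\xi$, which \eqref{passive} and Fubini's theorem allow:
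\begin{align*}
\int\mathcal P_jq&\le\iint q(Y+\xi)\,\psi_j(\xi,Y+\xi)\,\pi_j(\mathrm d\xi\mid Y)\,\mathrm dY\\
&=\int q(Y)\int\psi_j(\xi,Y)\,\pi_j(\mathrm d\xi\mid Y)\,\mathrm dY\le\int q.
\end{align*}
So $\tilde q=\mathcal P_{m+1}\cdots\mathcal P_nq$ satisfies $\int\tilde q\le\int q$. By the Markov property,
\[
\E\Big[q(Y_n)\prod_{j=m+1}^n\psi_j(\xi_j,Y_j)\,\Big|\,\F_m\Big]=\tilde q(Y_m).
\]
With $m=0$ and $\psi_j=1$ this yields $\E q(Y_n)\le\varrho^{-2d}\int q$, which is the first claim. The second follows from $\E[\tilde q(Y_m)/p_m(Y_m)]\le\int\tilde q$.
\end{proof}

\begin{lemma}\label{lem:sq}
Assume \textbf{(H)} and \textbf{(A$_1$)}--\textbf{(A$_3$)}. Let $V_j$ be Borel maps from the phase space to the active block, with $|V_j|\le V$ for a constant $V>0$. Put $b_j=\ip{\xi_j}{V_j(Y_j)}$. Then, for $0\le m<n$ and $k\ge1$,
\begin{equation}\label{sq}
\sum_{j=m+1}^n(\E b_j)^2\le4V^2\sigma^2\big(\Ent(Y_n)-\Ent(Y_m)\big),\qquad
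\sum_{j=1}^{2k}(\E b_j)^2\le8V^2\sigma^2d\log(c_0k).
\end{equation}
\end{lemma}

\begin{proof}
For fixed $Y$, the function $\xi\mapsto\ip\xi{V_j(Y)}$ is centered under $\pi_j(\cdot\mid Y)$. By Lemma~\ref{lem:elem}(i), for any real numbers $t_j$, the functions
\begin{equation}\label{psi}
\psi_j(\xi,Y)=\exp\Big(t_j\ip{\xi}{V_j(Y)}-\tfrac12t_j^2V^2(|\xi|^2+\sigma^2)\Big)
\end{equation}
are admissible in Lemma~\ref{lem:rev}. Taking $q=p_n$ in \eqref{rev} and applying Jensen's inequality, we get
\[
\sum_{j=m+1}^n\big(t_j\E b_j-t_j^2V^2\sigma^2\big)\le\Ent(Y_n)-\Ent(Y_m).
\]
The choice $t_j=\E b_j/(2V^2\sigma^2)$ proves the first bound.

In iteration $i$, the blocks $u$, $v$ and $s$ move by at most $L+|\delta_i^p|$, $L+|\delta_i^d|$ and $R$. Hence $(\E|Y_{2k}|^2)^{1/2}\le c_0\varrho k/3$. Since $\pi e<9$, Lemma~\ref{lem:ent}(ii) gives $\Ent(Y_{2k})\le2d\log(c_0\varrho k)$ and $\Ent(Y_0)\ge2d\log\varrho$. The second bound follows.
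\end{proof}

It remains to control the path length in Lemma~\ref{lem:gap}. Under \textbf{(A$_4$)}, each displacement is dominated in mean by a term of the kind just estimated.

\begin{lemma}\label{lem:move}
Let $\Psi$ be a finite convex function on a Euclidean space, with a Borel subgradient selection $\Psi'$ such that $|\Psi'|\le R$. Let $\pi$ be a law as in \textbf{(A$_2$)} and \textbf{(A$_4$)}. There is a vector field $Z$ with $|Z|\le KR$, jointly measurable in its argument and in $\pi$, such that
\[
\int|\Psi'(U+\xi)-\Psi'(U')|\,\pi(\mathrm d\xi)\le\int\ip\xi{Z(U+\xi)}\,\pi(\mathrm d\xi)\qquad\text{whenever }|U'-U|\le L.
\]
\end{lemma}

\begin{proof}
Let $S_l$ be a sum of $l$ independent vectors of law $\pi$. For $r\ge\kappa$ put
\[
N=\lceil144r^2/\kappa^2\rceil,\qquad Z_r(y)=\frac1r\sum_{l=0}^{N-1}\E\,\Psi'(y+S_l),
\]
so that $|Z_r|\le145rR/\kappa^2$. We claim that
\begin{equation}\label{osc}
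|\Psi'(U'')-\Psi'(U)|\le\int\ip\xi{Z_r(U+\xi)}\,\pi(\mathrm d\xi)\qquad\text{whenever }|U''-U|\le r.
\end{equation}
Let $e=\Psi'(U'')-\Psi'(U)$, and consider the Bregman divergence $D(z)=\Psi(U+z)-\Psi(U)-\ip{\Psi'(U)}z$. The subgradient inequalities at $U''$ and at $U$ give $D(z)\ge\ip e{z-(U''-U)}$. As also $D\ge0$, we have $D(z)\ge\ip ez_+-r|e|$. By Lemma~\ref{lem:elem}(ii),
\[
\E\Psi(U+S_N)-\Psi(U)=\E D(S_N)\ge\big(\kappa\sqrt N/6-r\big)|e|\ge r|e|.
\]
On the other hand, let $\xi\sim\pi$ be independent of the $S_l$. By convexity,
\[
\E\Psi(U+S_N)-\Psi(U)=\sum_{l=0}^{N-1}\E\big[\Psi(U+\xi+S_l)-\Psi(U+S_l)\big]\le r\,\E\ip\xi{Z_r(U+\xi)}.
\]
This proves \eqref{osc}. Apply it with $(U'',r)=(U',L+\kappa)$ and with $(U'',r)=(U+\xi',|\xi'|+\kappa)$, add the two bounds, and integrate over $\xi'\sim\pi$. The lemma follows with
\[
Z=Z_{L+\kappa}+\int Z_{|\xi'|+\kappa}\,\pi(\mathrm d\xi'),\qquad |Z|\le\frac{145R}{\kappa^2}(L+\sigma+2\kappa)\le KR.
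\]
Measurability is clear from this formula.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Ergodic Convergence}

We begin with the radius in \eqref{floor}, for which nondegeneracy is not needed.

\begin{proposition}\label{prop:radius}
Let \textbf{(H)} and \textbf{(A$_1$)}--\textbf{(A$_3$)} hold. For every $w\in\C$ and $k\ge1$, Algorithm~\ref{alg} satisfies
\[
\sum_{i=1}^k\big(\E\ip{\Delta_i}{w-w_{i+1}}\big)^2\le16R^2\sigma^2d\log(c_0k).
\]
\end{proposition}

\begin{proof}
In Lemma~\ref{lem:sq}, take $V_j(u,v,s)=Q_p(u)$ for odd $j$ and $Q_d(v)$ for even $j$. Then $\E\ip{\Delta_i}{w-w_{i+1}}=\E b_{2i-1}+\E b_{2i}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let \textbf{(H)} and \textbf{(A$_1$)}--\textbf{(A$_4$)} hold, and let $(\bar w_k)$ be generated by Algorithm~\ref{alg}.
\begin{itemize}
\item[(i)] For every $k\ge1$,
\[
\E\,\G(\bar w_k)\le\frac{\omega+2R\,\E|y_1|+4LR}{k}+\frac{\sigma}{\sqrt k}\Big(\sqrt2R+4B\sqrt{d\log(c_0k)}\Big).
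\]
\item[(ii)] $\sum_{k\le n}(\E\,\G(\bar w_k))^2=O(\log n)$. In particular, $\liminf_k\sqrt k\,\E\,\G(\bar w_k)<\infty$.
\item[(iii)] If $\sup_k\E|\Delta_k|^r<\infty$ for some $r>2$, then $\G(\bar w_k)=O(\sqrt{\log k/k})$ almost surely. Hence, almost surely, every cluster point of $(\bar w_k)$ is a saddle point.
\end{itemize}
\end{theorem}

\begin{proof}
Let $m_{2i-1}=|x_{i+1}-x_i|$ and $m_{2i}=|\mu_{i+1}-\mu_i|$. For odd $j$ and $Y=(u,v,s)$, let $Z_j(Y)$ be the value at $u$ of the field given by Lemma~\ref{lem:move} for $\Phi_p$, $Q_p$ and $\pi_j(\cdot\mid Y)$. Put $V_j(Y)=Q_p(u)+3LZ_j(Y)$. For even $j$, do the same with $v$, $\Phi_d$ and $Q_d$. Then $|V_j|\le B$. Set
\[
b_j=\ip{\xi_j}{V_j(Y_j)},\qquad \zeta_j=3L\big(m_j-\ip{\xi_j}{Z_j(Y_j)}\big).
\]
The active block of $A_j(Y_{j-1})$ lies within distance $L$ of $u_i$ if $j=2i-1$, and of $v_i$ if $j=2i$. By \eqref{passive}, adding $\xi_j$ does not change the law used to build $Z_j$. Lemma~\ref{lem:move} therefore gives $\E[\zeta_j\mid\F_{j-1}]\le0$. Lemma~\ref{lem:gap} now yields
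\begin{equation}\label{master}
k\,\G(\bar w_k)\le\omega+2R|y_1|+4LR+R\Big|\sum_{i=1}^k\Delta_i\Big|+\sum_{j=1}^{2k}\zeta_j+\sum_{j=1}^{2k}b_j.
\end{equation}

(i) Let $\beta_i=|\E b_{2i-1}|+|\E b_{2i}|$. Taking expectations in \eqref{master} and using Lemma~\ref{lem:sq}, we obtain
\begin{equation}\label{mean}
\begin{gathered}
k\,\E\,\G(\bar w_k)\le\omega+2R\,\E|y_1|+4LR+R\sigma\sqrt{2k}+\sum_{i=1}^k\beta_i,\\
\sum_{i=1}^k\beta_i^2\le16B^2\sigma^2d\log(c_0k).
\end{gathered}
\end{equation}
The Cauchy--Schwarz inequality gives the claim.

(ii) Combine \eqref{mean} with Hardy's inequality $\sum_{k\le n}(\frac1k\sum_{i\le k}\beta_i)^2\le4\sum_{i\le n}\beta_i^2$.

(iii) Let $W_k=\sum_{j\le2k}(|\xi_j|^2+\sigma^2)$. The strong law, applied to the increments $|\xi_j|^2-\E[|\xi_j|^2\mid\F_{j-1}]$, gives $W_k=O(k)$ almost surely. Hence also $|Y_{2k}|=O(k)$.

For $k\ge2$ put $t=\sqrt{\log k/k}$. Use \eqref{rev} with $m=0$, the functions \eqref{psi} with $t_j=t$, and $q$ the indicator of the ball of radius $k^2$. As $p_0$ is bounded,
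\[
\E\Big[\mathbf 1_{\{|Y_{2k}|\le k^2\}}\exp\Big(t\sum_{j\le2k}b_j-\tfrac12t^2B^2W_k\Big)\Big]=O(k^{4d}).
\]
By Markov's inequality and the Borel--Cantelli lemma, almost surely for all large $k$,
\[
\sum_{j\le2k}b_j\le\tfrac12tB^2W_k+\frac{(4d+2)\log k}t=O\big(\sqrt{k\log k}\big).
\]
Next, $m_j\le2R$ and $K\sigma\ge2$, so $|\zeta_j|\le B(\sigma+|\xi_j|)$. Applying Lemma~\ref{lem:elem}(i) conditionally on each $\F_{j-1}$ gives
\[
\E\exp\Big(t\sum_{j\le2k}\zeta_j-3t^2B^2W_k\Big)\le1.
\]
The same argument then bounds $\sum_{j\le2k}\zeta_j$ from above by $O(\sqrt{k\log k})$. It also applies with $\zeta_j$ replaced by $\pm R\ip e{\xi_j}$, for each coordinate vector $e$ of $\X$, and this bounds $R|\sum_{i\le k}\Delta_i|$. We conclude by \eqref{master}.
\end{proof}

\begin{remark}
The entropies and the steps enter (i) only through the term $\omega/k$. The exponent $1/2$ cannot be improved by any method, for a classical reason. With $k$ gradients corrupted by Gaussian errors of variance $\sigma^2$, the two objectives $f(x)=\pm\sigma x/\sqrt k$ on $[-1,1]$ are confused with probability bounded away from zero. We do not know whether the logarithm in (i) can always be removed.
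\end{remark}

\subsection{Sharp Rate for Bilinear Problems}

\begin{theorem}\label{thm:bil}
Let \textbf{(H)} hold with $F$ affine and $F'$ equal to its gradient $g$. Let $(\delta_k^p)$ and $(\delta_k^d)$ be two independent i.i.d.\ sequences of centered, square integrable vectors with bounded densities. Start Algorithm~\ref{alg} from any deterministic $y_1$, with $\bar w_1=w_1$. Then $\E\,\G(\bar w_k)=O(\sqrt{\log k/k})$, and (ii) and (iii) of Theorem~\ref{thm:main} hold. If moreover the interior of $\C$ contains a saddle point, then
\[
\E\,\G(\bar w_k)=O(1/\sqrt k).
\]
\end{theorem}

\begin{proof}
Assumptions \textbf{(A$_1$)} and \textbf{(A$_2$)} are clear, and \textbf{(A$_4$)} follows from the compactness of the unit sphere. The block $s$ no longer affects $(u,v)$, so we delete it from the state. Then $Y_{2k}=y_{k+1}$, and $A_j$ depends only on the parity of $j$. The shear $A_2$ commutes with translations of $v$, so
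\begin{equation}\label{bilrec}
y_{k+1}=A_2\big(A_1(y_k)-\Delta_k\big).
\end{equation}
In particular $Y_2=y_2$ has a bounded density. The proofs of Lemmas~\ref{lem:vol}--\ref{lem:sq} and Theorem~\ref{thm:main} thus apply to the chain started at $Y_2$. The terms $b_1$ and $b_2$ are integrable and do not affect the rates. This proves the first claims, and \eqref{sq} gives
\begin{equation}\label{block}
\sum_{i=m}^{m'-1}\beta_i^2\le8B^2\sigma^2\big(\Ent(y_{m'})-\Ent(y_m)\big),\qquad 2\le m<m'.
\end{equation}

We now bound $\Ent(y_k)$ on both sides. The letter $c$ denotes constants independent of $k$ and $n$. For $k\ge2$, Lemma~\ref{lem:vol} shows that $A_1(y_k)$ has a bounded density $q$ and that $\int q\circ A_1\le1$. So $\Ent(A_1(y_k))\ge\Ent(y_k)$ by Lemma~\ref{lem:ent}(i). The shear $A_2$ preserves differential entropy. By \eqref{bilrec} and Lemma~\ref{lem:ent}(iii), $e^{2\Ent(y_k)/d}\ge(k-1)e^{2\Ent(\Delta_1)/d}$, and hence
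\begin{equation}\label{low}
\Ent(y_k)\ge\tfrac d2\log k-c.
\end{equation}
Let $w^\star$ be a saddle point at distance $r_0>0$ from the boundary of $\C$. Then $g+Jw^\star=0$, so $\G(w,z)=\ip{g+Jw}{w^\star-z}$ and $\G(w)\ge r_0|g+Jw|$. Summing the recursion gives
\[
y_{k+1}=y_1-k(g+J\bar w_k)-\sum_{i\le k}\Delta_i+\big(0,(1+\theta)T(x_{k+1}-x_1)\big).
\]
Put $\alpha_n=1+\max_{k\le n}\sqrt k\,\E\,\G(\bar w_k)$. For $k\le n$ we get $\E|y_{k+1}|\le c\,\alpha_n\sqrt k$, so Lemma~\ref{lem:ent}(ii) yields
\begin{equation}\label{up}
\Ent(y_{k+1})\le\tfrac d2\log k+d\log\alpha_n+c.
\end{equation}
By \eqref{low} and \eqref{up}, the right side of \eqref{block} is at most $c(1+\log\alpha_n)$ whenever $m'\le\min(2m,n+1)$. Split $\{2,\dots,k\}$ into dyadic blocks and apply the Cauchy--Schwarz inequality on each. This gives $\sum_{i\le k}\beta_i\le c\sqrt{k(1+\log\alpha_n)}$ for $k\le n$. The first line of \eqref{mean} then implies $\alpha_n\le c\sqrt{1+\log\alpha_n}$, so $(\alpha_n)$ is bounded.
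\end{proof}

\subsection{The Original Algorithm}

For $\theta>0$ the determinant in Lemma~\ref{lem:vol} can be smaller than $1$, and the preceding analysis does not apply. On quadratic problems, however, the region in \eqref{floor} comes only from the estimate. We show this by adapting the comparison with best response dynamics from \cite{BHS,HS}.

\begin{proposition}\label{prop:sbpd}
Let \textbf{(H)} hold with $F(w)=\frac12\ip{Pw}w+\ip gw$, where $P$ is symmetric and positive semidefinite. Let $(w_k)$ follow \eqref{sbpd} with $w_1=Q(y_1)$, and suppose that $\sum_{i\le k}\Delta_i=o(k)$. Then $\G(\frac1k\sum_{i\le k}w_i)\to0$. In particular, for all step sizes, this holds almost surely under conditionally unbiased errors of bounded variance.
\end{proposition}

\begin{proof}
Let $s_k=\sum_{i\le k}w_i$. Summing \eqref{sbpd} gives $y_{k+1}=-(P+J)s_k-kg+o(k)$. Let $w$ be a cluster point of $(s_n/n)$. It suffices to show that $w$ is a saddle point.

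Let $\gamma_n:[0,1]\to\X$ be piecewise affine with $\gamma_n(k/n)=s_k/n$, so that $\dot\gamma_n\in\C$. Along a subsequence, $\gamma_n\to\gamma$ uniformly and $\dot\gamma_n\rightharpoonup\dot\gamma$ in $L^2$, with $\gamma(1)=w$ and $\dot\gamma\in\C$ almost everywhere. Moreover $y_{\lceil nt\rceil}/n$ converges uniformly on $]0,1]$ to
\[
\eta(t)=-(P+J)\gamma(t)-tg.
\]
Let $\iota_\C^*$ be the support function of $\C$. The definition of $Q$ gives $\ip{y_k}{w_k}\ge\iota_\C^*(y_k)-\omega$. In the limit, $\int_0^1\ip\eta{\dot\gamma}\ge\int_0^1\iota_\C^*(\eta)$, and hence $\ip\eta{\dot\gamma}=\iota_\C^*(\eta)$ almost everywhere.

For such $t$, the nonnegative function $\tau\mapsto\iota_\C^*(\eta(\tau))-\ip{\eta(\tau)}{\dot\gamma(t)}$ vanishes at $\tau=t$. Therefore, almost everywhere,
\[
\frac{\mathrm d}{\mathrm dt}\iota_\C^*(\eta)=\ip{\dot\eta}{\dot\gamma}=-\ip{P\dot\gamma}{\dot\gamma}-\ip g{\dot\gamma}.
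\]
Integration and Jensen's inequality give $\iota_\C^*(\eta(1))\le-\ip{Pw+g}w=\ip{\eta(1)}w$. This says that $\ip{Pw+g+Jw}{z-w}\ge0$ for all $z\in\C$, so $\G(w)=0$.
\end{proof}

With a nonlinear gradient or a projection step, SBPD can have a true noise-dominated region, even for $T=0$. Compare \cite{DDB,FB}.

\begin{example}[Nonlinear gradient]
On $[0,1]$, take $\phi_p(x)=x\log x+(1-x)\log(1-x)$ and $f(x)=\phi_p(x)-ax$ with $a>0$. Up to a constant, $f$ is a Kullback--Leibler divergence. Its minimizer is $\ell(a)$, where $\ell(z)=(1+\tanh(z/2))/2$.

For $\lambda\in\,]0,1[$ and independent standard Gaussian errors, SBPD gives $x_k=\ell(z_k)$ with $z_{k+1}-a=(1-\lambda)(z_k-a)-\lambda\delta_k^p$. The ergodic iterates converge almost surely to $\E\,\ell(a+Z)$, where $Z$ is centered Gaussian with variance $\lambda/(2-\lambda)$. This limit is smaller than $\ell(a)$, because for $z\ne0$,
\[
\tanh\frac{a+z}2+\tanh\frac{a-z}2=\frac{2\sinh a}{\cosh a+\cosh z}<2\tanh\frac a2.
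\]
\end{example}

\begin{example}[Projection]
Minimize $f(x)=x$ on $[0,1]$ with the Euclidean entropy, treating the constraint by a proximal step as in \cite{SMF}. Take $\lambda\le1$ and independent errors uniform on $\{-2,2\}$. Then $x_{k+1}$ is the projection of $x_k-\lambda(1+\delta_k^p)$ on $[0,1]$, which is at least $\lambda$ when $\delta_k^p=-2$. Almost surely the ergodic iterates have lower limit at least $\lambda/2$, while the solution is $0$.
\end{example}

\section{Applications}\label{sec:app}

\subsection{Matrix Games}

Let $T\in\R^{m\times n}$ with $m,n\ge2$, let $\C_p$ and $\C_d$ be the simplices, and let $f=h^*=0$. Take Shannon entropies, $y_1=0$ and $\bar w_1=w_1$. For finite steps, Algorithm~\ref{alg} is the multiplicative weights method with constant learning rates $\lambda$ and $\nu$. For infinite steps it is fictitious play: each player best responds to the sum of the payoff vectors observed so far.

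\begin{corollary}
Suppose the entries of the payoff vectors are observed with independent centered Gaussian errors of a fixed positive variance. For every game and all $\lambda,\nu\in\,]0,+\infty]$, with simultaneous or alternating updates, the duality gap of the averaged strategies is $O(\sqrt{\log k/k})$, both in expectation and almost surely. If the game has a fully mixed equilibrium, the expected gap is $O(1/\sqrt k)$.
\end{corollary}

\begin{proof}
Center each simplex at its barycenter and work in its direction space. This only adds affine terms to the Lagrangian. The strategies depend only on the projections of the mirror variables on these spaces, where the projected errors are nondegenerate Gaussian vectors. Theorem~\ref{thm:bil} applies.
\end{proof}

Thus the slow asymptotic rates of \cite{DP,Wang} disappear under arbitrarily weak Gaussian observation noise. Our constants deteriorate as the noise level tends to zero.

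\subsection{Linear Inverse Problems on the Simplex}

Section 5.1 of \cite{SMF} minimizes $\mathrm{KL}(Ax,b)+\beta\|Tx\|_1$ over the simplex, where $T$ is a finite difference operator. Its mini-batch experiments, with positive $A$ and $b$, show a plateau of the ergodic gap.

This is problem \eqref{prob} with $f(x)=\mathrm{KL}(Ax,b)$, $h^*=0$ and $\C_d=[-\beta,\beta]^{n-1}$. Positivity makes $\nabla f$ bounded on the simplex. Independent uniform batches, rescaled to be unbiased, satisfy \textbf{(A$_1$)} and \textbf{(A$_2$)}, and Remark~\ref{rem:ass} explains how to arrange \textbf{(A$_3$)} and \textbf{(A$_4$)}. By Theorem~\ref{thm:main}, Algorithm~\ref{alg} then has no plateau, whatever the batch size and the constant steps.

\end{document}
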